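# The Exact Cost of Selecting a Solution: Optimal Rates for Anchored Forward–Backward and Halpern Schemes under Error Bounds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Halpern, viscosity, hybrid and Tikhonov modifications of the forward–backward method converge strongly to a point that depends on the problem only through its solution set. We determine how fast a black-box method with this property can be in an infinite-dimensional Hilbert space. For composite convex minimization with a Lipschitz gradient, growth of order $r\ge2$ and condition number $K\ge300$, the best worst-case distance to the selected point after $N$ oracle calls has order $\min\{1,(K/N^2)^{1/(2r-2)}\}$. For nonexpansive maps with the corresponding error bound, it has order $\min\{1,(K/N)^{1/(2r-2)}\}$, and Halpern's iteration attains it. The lower bounds hold for every randomized algorithm and every rule of selection. In particular, under quadratic growth, where the unanchored method converges linearly, no selecting method can guarantee a rate better than $1/N$. For growth of order $1\le r<2$ the obstruction disappears: the nearest solution can be approximated at a doubly exponential rate.

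2020 *Mathematics Subject Classification.* 47H09, 65K05, 90C25, 90C60.

*Key words and phrases.* Forward–backward algorithm, Halpern iteration, strong convergence, error bound, oracle complexity.

## 1. Introduction and Preliminaries

Let $\mathbb H$ be a separable, infinite-dimensional real Hilbert space. Many models in learning and signal recovery have the form

$$\min_{x\in\mathbb H}\ \Phi(x):=F(x)+G(x),\tag{1.1}$$

where $F$ is convex with an $L$-Lipschitz gradient and $G$ is proper, lower semicontinuous and convex. The solution set $S$, always assumed nonempty, is the fixed point set of the nonexpansive forward–backward map

$$T_\Phi x=\operatorname{prox}_{G/L}\big(x-\nabla F(x)/L\big).$$

The iterates of $T_\Phi$ converge weakly. Norm convergence can fail, both for this iteration [11] and for FISTA [4].

In 1967, Halpern [10] introduced the anchored iteration $e_{n+1}=\kappa_nu+(1-\kappa_n)Te_n$, whose strong limit, for suitable weights, is the projection $P_Su$. In 2000, Moudafi [14] replaced the anchor by a contraction $f$, and the limit became the fixed point of $P_S\circ f$. In 2003, Nakajo and Takahashi [15] reached $P_Su$ through hybrid projections. Tikhonov regularization leads to the same point; see [19] for a recent inertial version. All these methods *select*: once their own data are fixed, their limit is a function of $S$ alone.

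Recently, Kankam et al. [12] proposed a self-adaptive forward–backward method in an unanchored weak version and an anchored strong version. They test the strong version on a problem with a sharp minimum. In their Tables 1 and 2, dividing the tolerance by ten multiplies the iteration count by about $3.4$, which indicates polynomial decay. Unanchored forward–backward steps, by contrast, converge linearly as soon as $\Phi$ grows quadratically away from $S$. This raises a question about every such pair of algorithms.

> Can better parameters, inertia, or a different choice of limit make the strong version as fast as the weak one? If not, what is the best possible rate?

Earlier results address parts of this question.

- Halpern's iteration is optimal for the *residual* $\|e_n-Te_n\|$ [13, 18]; see also [6]. This does not bound the distance to the limit.
- Halpern-type schemes converge linearly for contractions [18, 20], where $S$ is a single point.
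- Upper bounds under Hölder error bounds appear in [2] for Halpern iterations and in [7] for accelerated penalty methods.
- The lower bounds of [17, 23] concern a prescribed constrained or bilevel solution, and impose no uniform error bound.

We know of no earlier lower bound that covers all selection rules. To state ours, fix $u\in\mathbb H$ and $R,L>0$, and write $d(x)=\operatorname{dist}(x,S)$. For $K\ge1$ we consider two classes, both with $d(u)\le R$.

The class $\mathcal C_1(r,K)$, $r\ge2$, consists of the nonexpansive maps $T:\mathbb H\to\mathbb H$, with $S=\operatorname{Fix}T$, such that

$$\|x-Tx\|\ge\frac RK\Big(\frac{d(x)}R\Big)^{r-1}\qquad\text{whenever }d(x)\le R.\tag{1.2}$$

An oracle call at $x$ returns $Tx$.

The class $\mathcal C_2(r,K)$, $r\ge1$, consists of the problems (1.1) such that

$$\Phi(x)-\min\Phi\ge\frac{LR^2}K\Big(\frac{d(x)}R\Big)^{r}\qquad\text{whenever }d(x)\le R.\tag{1.3}$$

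An oracle call at $x$ returns $F(x)$ and $\nabla F(x)$. The function $G$ is known to the algorithm.

An *algorithm* chooses each query point, and its output $e_n$ after $n$ calls, as a measurable function of the previous answers and a random seed. There is no restriction on its memory or its query points. A *selection* is any map $\pi$ that assigns to each nonempty closed convex set one of its points. The quantity we determine is

$$\mathcal R_N(\mathcal C)=\inf_{\pi}\ \inf_{\text{algorithms}}\ \sup_{\text{problems in }\mathcal C}\mathbb E\,\|e_N-\pi(S)\|.$$

Standard facts of convex analysis are taken from [3]. We also need three lemmas. The first is stated in [5] for Euclidean spaces, and its proof is the same in $\mathbb H$.

**Lemma 1.1.** [5] *For all $x\in\mathbb H$ and $z\in S$,*

$$\Phi(T_\Phi x)-\Phi(z)\le\tfrac L2\big(\|x-z\|^2-\|T_\Phi x-z\|^2\big).$$

*Moreover, $n\ge1$ steps of FISTA with step size $1/L$, started at $x$, give a point whose objective gap is at most $2L\|x-z\|^2/(n+1)^2$.*

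Take $z=P_Sx$ and assume (1.3). If $s=d(x)/R\le1$ and $s'=d(T_\Phi x)/R$, then

$$(s')^2+\frac2K(s')^r\le s^2.\tag{1.4}$$

For $r=2$, this inequality and Fejér monotonicity give the linear convergence mentioned above.

**Lemma 1.2.** [13, 21] *Let $T$ be nonexpansive with $S=\operatorname{Fix}T\ne\emptyset$, and define*

$$h_0=u,\qquad h_{n+1}=\frac1{n+2}\,u+\frac{n+1}{n+2}\,Th_n.\tag{1.5}$$

*Then $\|h_n-Th_n\|\le2d(u)/(n+1)$, and $h_n\to P_Su$ strongly.*

**Lemma 1.3.** *Let $\Psi$ be proper, lower semicontinuous and convex, and let $S\subset\operatorname{argmin}\Psi$ be nonempty, closed and convex. Put $p=P_Su$ and $w=\operatorname{prox}_{\eta\Psi}(u)$. Then*

$$\eta\big(\Psi(w)-\min\Psi\big)+\|w-p\|^2\le\langle u-p,w-p\rangle\le d(u)\,d(w).$$

*In particular, $\|w-p\|\le d(u)$. If $S=\operatorname{argmin}\Psi$, then $w\to p$ as $\eta\to\infty$.*

*Proof.* The first inequality is the subgradient inequality for $u-w\in\eta\,\partial\Psi(w)$. The second follows from $\langle u-p,P_Sw-p\rangle\le0$. As $\eta\to\infty$, all weak cluster points of $w$ minimize $\Psi$. If they lie in $S$, the middle term has nonpositive upper limit. □

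**Highlights of this research:**

- For $r\ge2$ and $K\ge300$, we determine $\mathcal R_N$ on both classes up to absolute constants. No selection can be computed at a better rate than $P_Su$.
- Under quadratic growth with fixed $K$, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ calls for an unspecified solution and, when $K\ge300$, $\Theta(1/\varepsilon)$ calls for a selected one.
- The threshold $r=2$ is exact. Below it, one long forward–backward step from the anchor gives a doubly exponential rate.
- Strong convergence by itself is compatible with linear convergence. The slowdown comes from requiring the limit to be determined by $S$.

The lower bound is the main contribution; the upper bounds combine known tools. Smoothing a maximum of shifted linear forms goes back to [9, 16], and hiding directions by a random rotation is done as in [22]. Two runs of one algorithm are also compared in the study of reproducibility under inexact oracles [1]. The new ingredient here is a set with two families of facets, either of which can conceal the other.

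Section 2 contains the main theorem and its complements. Section 3 gives two examples, and Section 4 concludes.

## 2. Main Theorem

For $q\in\{1,2\}$ and $r\ge2$, put

$$\varepsilon_q(N)=\min\Big\{1,\ \big(K/N^q\big)^{1/(2r-2)}\Big\}.$$

**Theorem 2.1.** *Let $q\in\{1,2\}$, $r\ge2$, $K\ge300$ and $N\ge1$. Then*

$$\frac{R}{8000}\,\varepsilon_q(N)\le\mathcal R_N\big(\mathcal C_q(r,K)\big)\le100\,R\,\varepsilon_q(N).$$

*The upper bound holds with $\pi(S)=P_Su$. For $q=2$, the lower bound already holds for problems with $G=0$.*

We begin with the upper bounds. For $q=1$ we use (1.5). For $q=2$ we use the following scheme. Neither requires knowledge of $r$, $K$ or $R$.

**Algorithm 2.2.** (Anchored accelerated forward–backward algorithm)

**Initialization:** Set $y_0=u$ and $j=1$.

**Step 1.** Put $\alpha_j=4^{-j}L$ and $G_j=G+\frac{\alpha_j}2\|\cdot-u\|^2$.

**Step 2.** Starting at $y_{j-1}$, apply $2^{j+4}$ steps of FISTA to $F+G_j$. Call the result $y_j$, increase $j$ by one, and return to Step 1.

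The output $e_N$ is the last $y_j$ completed within $N$ calls. Each FISTA step uses one gradient of $F$ and one proximal map of $G$.

**Theorem 2.3.** *On every problem (1.1) with $S\ne\emptyset$, Algorithm 2.2 converges strongly to $p=P_Su$. For $r\ge2$ and $K\ge1$,*

$$\|h_N-p\|\le3R\,\varepsilon_1(N)\ \text{ on }\mathcal C_1(r,K),\qquad \|e_N-p\|\le96R\,\varepsilon_2(N)\ \text{ on }\mathcal C_2(r,K).$$

*Proof.* Put $\nu=1/(r-1)\le1$.

For (1.5), induction gives $\|h_n-p\|\le R$. Lemma 1.2 and (1.2) then give $d(h_n)\le R(2K/(n+1))^\nu$. We have

$$(n+2)(h_{n+1}-p)=(n+1)(Th_n-p)+(u-p).$$

Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and $\langle u-p,h_{n+1}-p\rangle\le R\,d(h_{n+1})$, we obtain

$$(n+2)^2\|h_{n+1}-p\|^2\le(n+1)^2\|h_n-p\|^2+2R^2(2K)^\nu(n+2)^{1-\nu}.$$

Summation yields $\|h_N-p\|^2\le R^2(N+1)^{-2}+4R^2(K/N)^\nu\le5R^2(K/N)^\nu$. This proves the first bound.

For Algorithm 2.2, let $p_j$ minimize $F+G_j$. Lemma 1.1 and strong convexity give $\|y_j-p_j\|\le\frac18\|y_{j-1}-p_j\|$. Hence

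$$\|y_j-p\|\le\tfrac18\|y_{j-1}-p\|+\tfrac98\|p_j-p\|.\tag{2.1}$$

By Lemma 1.3, $p_j\to p$ and $\|p_j-p\|\le d(u)$. Therefore $y_j\to p$ and $\|y_j-p\|\le\frac97d(u)$.

Under (1.3), Lemma 1.3 also gives $d(p_j)\le R(4^{-j}K)^\nu$, and then

$$\|p_j-p\|\le b_j:=R(4^{-j}K)^{\nu/2}.$$

Since $b_0\ge R$ and $b_{j-1}\le2b_j$, induction in (2.1) shows that $\|y_j-p\|\le\frac32b_j$. If $e_N=y_j$, then $N<2^{j+6}$, and the second bound follows. □

We now construct the hard problems. By translation and scaling, assume that $u=0$, $R=2$ and $L=1$. Fix $q,r,K,N$ as in Theorem 2.1, and set

$$\theta=\frac1{36}\min\Big\{1,\Big(\frac K{1024N^q}\Big)^{1/(r-1)}\Big\},\qquad \omega=\frac\theta{16N},\qquad \ell_0=\theta,\quad \ell_1=\dots=\ell_N=N\theta.\tag{2.2}$$

Choose vectors $a_i^\sigma$, for $0\le i\le N$ and $\sigma\in\{+,-\}$, such that

$$\langle a_i^\sigma,a_j^\sigma\rangle=1+\ell_i\delta_{ij},\qquad\langle a_i^+,a_j^-\rangle=1+\theta/4.\tag{2.3}$$

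To see that they exist, take real coefficients $c_i^\sigma$ and put $t_\sigma=\sum_ic_i^\sigma$ and $Q_\sigma=\sum_i\ell_i(c_i^\sigma)^2$. The quadratic form defined by (2.3) is

$$(t_++t_-)^2+Q_++Q_-+\tfrac\theta2t_+t_-.$$

Cauchy–Schwarz gives $t_\sigma^2\le2Q_\sigma/\theta$, so the last term has absolute value at most $\frac12(Q_++Q_-)$. Thus the form is positive definite, and

$$\tfrac12(Q_++Q_-)\le\Big\|\sum_{i,\sigma}c_i^\sigma a_i^\sigma\Big\|^2-(t_++t_-)^2\le\tfrac32(Q_++Q_-).\tag{2.4}$$

Let $V^\sigma=\operatorname{span}\{a_0^\sigma,\dots,a_N^\sigma\}$ and $E=V^++V^-$. A vector in $V^\sigma$ has squared norm $t_\sigma^2+Q_\sigma\le3Q_\sigma/\theta$. Hence (2.4) separates the two subspaces:

$$\|v^+-v^-\|^2\ge\frac\theta6\big(\|v^+\|^2+\|v^-\|^2\big)\qquad(v^\pm\in V^\pm).\tag{2.5}$$

Let $B$ be the closed ball of radius $2$ about the origin. Define

$$z_i^\sigma(x)=1-i\omega-\langle a_i^\sigma,x\rangle,\qquad\rho(x)=\max\Big\{0,\max_{i,\sigma}z_i^\sigma(x)\Big\},$$

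$$S=\{x\in B:\rho(x)=0\},\qquad C^\sigma=\{x\in B:z_0^\sigma(x)\le0,\ \rho(x)\le4\theta\}.$$

The point $\bar x=\frac32a_0^+$ lies in the interior of $B$, and all $z_i^\sigma(\bar x)\le-\frac12$. In particular, $d(0)\le2$. If $w\in B$, moving from $w$ toward $\bar x$ by the fraction $\rho(w)/(\rho(w)+\frac12)$ gives a point of $S$. Therefore

$$d(w)\le8\rho(w)\qquad(w\in B).\tag{2.6}$$

For $q=2$, take $G=0$ and

$$F^\sigma(x)=\min_{w\in C^\sigma}\Big\{D\rho(w)+\tfrac12\|x-w\|^2\Big\},\qquad D=\frac1{32N^2}.\tag{2.7}$$

This is a Moreau envelope. It is convex, and its gradient $x-w$, where $w$ is the minimizer, is $1$-Lipschitz.

For $q=1$, list the affine functions in the order $z_0^\sigma,\dots,z_N^\sigma,z_0^{-\sigma},\dots,z_N^{-\sigma}$. Rename them $Z_1,\dots,Z_{2N+2}$, with corresponding vectors $A_1,\dots,A_{2N+2}$. Put

$$Y_0=0,\qquad Y_j=\max\{0,Z_1,\dots,Z_j\},\qquad m_j=Y_j-Y_{j-1},$$

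and define

$$W^\sigma w=w+\gamma\sum_jm_j(w)A_j,\qquad T^\sigma=W^\sigma P_{C^\sigma},\qquad\gamma=\frac1{2+3N\theta}.\tag{2.8}$$

**Lemma 2.4.** *For either sign $\sigma$, the problem just defined belongs to $\mathcal C_q(r,K)$ and has solution set $S$. If $r=2$, its error bound holds on the whole space.*

*Proof.* Write $s=d(x)/2$.

*The case $q=2$.* The function $F^\sigma$ is nonnegative and vanishes exactly on $S$. Let $w$ be the minimizer in (2.7).

If $\|x-w\|\ge s$, then $F^\sigma(x)\ge s^2/2$. This is at least $4s^r/K$ when $s\le1$ or $r=2$.

Otherwise $d(w)\ge s$, and (2.6) gives $s\le8\rho(w)\le32\theta$. By (2.2), $s^{r-1}\le K/(1024N^2)$. Hence

$$F^\sigma(x)\ge\frac{Ds}8=\frac s{256N^2}\ge\frac{4s^r}K.$$

*The case $q=1$.* We have $m_j\ge0$, $Y_j-Z_j\ge0$ and $m_j(Y_j-Z_j)=0$. If $\Delta$ denotes the difference of values at two points, it follows that $\Delta m_j(\Delta Y_j-\Delta Z_j)\le0$. Put $v=\sum_j\Delta m_jA_j$. Then

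$$-\langle v,\Delta w\rangle=\sum_j\Delta m_j\Delta Z_j\ge\sum_j\Delta m_j\Delta Y_j=\frac12\Big(\sum_j\Delta m_j\Big)^2+\frac12\sum_j(\Delta m_j)^2\ge\gamma\|v\|^2,$$

where the last step uses (2.4). Thus $\|\Delta w+\gamma v\|\le\|\Delta w\|$. So $T^\sigma$ is nonexpansive, and it clearly fixes $S$.

Let $w=P_{C^\sigma}x$. We have $\langle x-w,w-\bar x\rangle\ge0$ and $\sum_jm_j(w)=\rho(w)$. Whenever $m_j(w)>0$, we also have $\langle A_j,\bar x-w\rangle=Z_j(w)-Z_j(\bar x)\ge\frac12$. Consequently,

$$4\|x-T^\sigma x\|\ge\langle x-T^\sigma x,w-\bar x\rangle\ge\gamma\rho(w)/2.\tag{2.9}$$

Since $\gamma\|A_j\|\le1$, inequality (2.6) gives

$$2s\le\|x-w\|+8\rho(w)\le\|x-T^\sigma x\|+9\rho(w).\tag{2.10}$$

These two inequalities show that $\operatorname{Fix}T^\sigma=S$.

If $\|x-T^\sigma x\|\ge s$, the required bound $\|x-T^\sigma x\|\ge2s^{r-1}/K$ holds when $s\le1$ or $r=2$. Otherwise (2.10) gives $s\le9\rho(w)\le36\theta\le1$, and (2.9) gives $\|x-T^\sigma x\|\ge\gamma s/72$. The required bound then follows from

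$$144(2+3N\theta)s^{r-2}\le288+12N(36\theta)^{r-1}\le288+\frac{12K}{1024}\le K.\qquad\square$$

The next lemma shows that a call to the problem with sign $+$ reveals at most one new vector, and that this vector belongs to the family $+$. For $0\le k\le N$, put

$$V_k=\operatorname{span}\{a_0^+,\dots,a_k^+\},\qquad\rho_k=\max\{0,z_0^+,\dots,z_k^+\},$$

$$C_k=\{x\in B:z_0^+(x)\le0,\ \rho_k(x)\le4\theta\}.$$

Define $F_k$ and $T_k$ by (2.7) and (2.8), using $C_k$, $\rho_k$ and only the functions $z_0^+,\dots,z_k^+$. These truncated problems depend only on $a_0^+,\dots,a_k^+$.

We call $x$ *$k$-blind* if $x'=x-P_{V_k}x$ satisfies

$$\|P_Ex'\|\le\beta\|x'\|,\qquad\beta=\frac{\omega}{16\sqrt{1+N\theta}}.$$

**Lemma 2.5.** *If $k<N$ and $x$ is $k$-blind, then*

$$F^+(x)=F_{k+1}(x),\qquad\nabla F^+(x)=\nabla F_{k+1}(x),\qquad T^+x=T_{k+1}x.$$

*Proof.* Let $\lambda\in\{0,D\}$, and let $w$ minimize $\lambda\rho_{k+1}+\frac12\|\cdot-x\|^2$ over $C_{k+1}$. Since $\bar x$ is a Slater point, the optimality conditions give

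$$(1+\xi)w=x+\sum_{i\le k+1}\mu_ia_i^+,\qquad\xi,\mu_i\ge0.$$

Here $\mu_{k+1}\le\lambda$ unless the constraint $z_{k+1}^+(w)\le4\theta$ is active. We can therefore write

$$w=\sum_{i\le k+1}c_ia_i^++w',\qquad w'=\frac{x'}{1+\xi},\qquad0\le c_{k+1}\le\mu_{k+1}.$$

The vectors $w$ and $w'$ have the same component orthogonal to $E$. Thus $\sqrt{1-\beta^2}\,\|w'\|\le2$ and $\|P_Ew'\|\le4\beta$. It follows that $|\langle a_i^\sigma,w'\rangle|\le\omega/4$ for all $i$ and $\sigma$.

Put $c_i=0$ for $i>k+1$, $t=\sum_ic_i$ and $\zeta=1-t$. By (2.3),

$$\big|z_i^+(w)-(\zeta-i\omega-\ell_ic_i)\big|\le\frac\omega4,\qquad\Big|z_i^-(w)-\Big(\zeta-i\omega-\frac{\theta t}4\Big)\Big|\le\frac\omega4.\tag{2.11}$$

We claim that $\zeta<3\theta$. Suppose not. Then $z_0^+(w)\le0$ forces $c_0\ge3-\frac1{64}$. For $1\le i\le k+1$, the constraint $z_i^+(w)\le4\theta$ forces $c_i\ge-\frac{69}{64N}$. Hence $t\ge3-\frac{70}{64}>1$, which contradicts $\zeta>0$.

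The claim has two consequences. First, $z_{k+1}^+(w)<4\theta$. Therefore $c_{k+1}\le D$ and $\ell_{k+1}c_{k+1}\le\omega/2$, so that

$$z_{k+1}^+(w)\ge\zeta-(k+2)\omega+\omega/4.\tag{2.12}$$

Second, $t>\frac12$, and hence $\theta t/4\ge2N\omega\ge(k+2)\omega$. By (2.11), every omitted function, of either sign, has a value at $w$ no greater than the right side of (2.12).

Thus $\rho(w)=\rho_{k+1}(w)$ and $w\in C^+$. Since $\rho\ge\rho_{k+1}$ and $C^+\subset C_{k+1}$, the point $w$ also solves the untruncated problem, with the same value. For $\lambda=D$, this proves the assertions about $F^+$. For $\lambda=0$, it gives $w=P_{C^+}x$. The omitted functions do not increase the running maximum at $w$, so their weights in (2.8) vanish. Hence $T^+x=T_{k+1}x$. □

**Theorem 2.6.** *Let $q,r,K,N$ be as in Theorem 2.1 and let $0<\tau<1$. There is an integer $M$ with the following property. Place the vectors (2.3) in an $M$-dimensional subspace by a uniformly random rotation. Run any algorithm on the two resulting problems, with the same seed, and let $e_n^\pm$ be its outputs. With probability at least $1-\tau$,*

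$$\max_{\sigma\in\{+,-\}}\|e_n^\sigma-p\|\ge\frac{R\,\varepsilon_q(N)}{2000}\qquad\text{for all }p\in S\text{ and all }n\le N.\tag{2.13}$$

*Proof.* Consider an auxiliary run in which call number $k+1$ is answered using $F_{k+1}$ or $T_{k+1}$. In this run, the output after $k$ calls and the next query point depend only on the seed and $a_0^+,\dots,a_k^+$.

Condition on these data. The space $E\ominus V_k$ is then uniformly distributed in $\mathbb R^M\ominus V_k$ and has dimension at most $2N+1$. For either of the two points, its component $x'$ orthogonal to $V_k$ therefore satisfies

$$\mathbb E\|P_Ex'\|^2\le\frac{2N+1}{M-N-1}\|x'\|^2.$$

There are $2N+1$ such points in all. By Markov's inequality, the probability that one of them is not blind at its own index is at most

$$\frac{(2N+1)^2}{\beta^2(M-N-1)}.$$

Choose $M$ so that this is at most $\tau/2$. Outside the exceptional event, Lemma 2.5 and induction show that the auxiliary run is the true run on the problem with sign $+$. The same argument applies to the sign $-$. Hence, with probability at least $1-\tau$,

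$$\operatorname{dist}(P_Ee_n^\sigma,V^\sigma)\le\beta\|e_n^\sigma\|\qquad(n\le N,\ \sigma=\pm).\tag{2.14}$$

Assume (2.14), and suppose that some $p\in S$ is within $\sqrt\theta/5$ of both $e_n^+$ and $e_n^-$. Then $\|e_n^\pm\|\le3$. Since $3\beta\le\sqrt\theta/20$, there are points $v^\pm\in V^\pm$ within $\sqrt\theta/4$ of $P_Ep$. In particular,

$$\|v^+-v^-\|^2\le\theta/4.$$

On the other hand, $\langle a_0^+,p\rangle\ge1$ gives $\|P_Ep\|\ge(1+\theta)^{-1/2}\ge0.98$, and so $\|v^\pm\|\ge0.93$. Inequality (2.5) now gives $\|v^+-v^-\|^2\ge0.28\,\theta$, a contradiction.

Finally, (2.2) and $R=2$ give $\sqrt\theta/5\ge R\,\varepsilon_q(N)/1920$. □

*Proof of Theorem 2.1.* Theorem 2.3 gives the upper bound. For the lower bound, take $\tau=\frac12$ in Theorem 2.6. By Fubini's theorem, there is a fixed rotation for which (2.13) has probability at least $\frac12$ over the seed. By Lemma 2.4, both problems belong to $\mathcal C_q(r,K)$ and have the same solution set. Taking $p=\pi(S)$ gives

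$$\mathbb E\|e_N^+-\pi(S)\|+\mathbb E\|e_N^--\pi(S)\|\ge R\,\varepsilon_q(N)/4000.$$

One of the two terms is at least half of this bound. □

Next we show that the restriction $r\ge2$ cannot be weakened. Growth of lower order must come from $G$, whose proximal map can then perform the selection. For $r=1$, the last step below is related to the finite termination theorem of Ferris [8].

**Theorem 2.7.** *Let $1\le r<2$ and $K\ge1$. There are constants $c,C>0$ and numbers $\lambda_n>0$, depending only on $r$ and $K$, with the following property. For every problem in $\mathcal C_2(r,K)$, the points*

$$x_n=T_\Phi^nu,\qquad e_{n+1}=\operatorname{prox}_{\eta_nG}\big(u-\eta_n\nabla F(x_n)\big),\qquad\eta_n=\lambda_n/L,$$

*satisfy $\|e_{n+1}-P_Su\|\le CR\exp\big(-c(2/r)^n\big)$.*

*Proof.* Put $s_n=d(x_n)/R\le1$ and $s_*=K^{-1/(2-r)}\le1$. By (1.4),

$$s_n\le(1+2/K)^{-n/2},\qquad s_{n+1}/s_*\le(s_n/s_*)^{2/r}.$$

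Choose $n_0$ with $(1+2/K)^{-n_0/2}\le s_*/2$. Then $s_n\le\tau_n:=2^{-(2/r)^{n-n_0}}$ for $n\ge n_0$.

For $z\in S$ we have $-\nabla F(z)\in\partial G(z)$. Monotonicity of $\partial G$ and cocoercivity of $\nabla F$ imply that $\nabla F$ takes a single value $g$ on $S$. The function $\Psi=G+\langle g,\cdot\rangle$ attains its minimum at every point of $S$.

Let $s=d(x)/R$. For $s\le s_*$, condition (1.3) and the descent lemma at $P_Sx$ give

$$\Psi(x)-\min\Psi\ge LR^2\Big(\frac{s^r}K-\frac{s^2}2\Big)\ge\frac{LR^2}{2K}s^r.$$

Convexity along the segment from $P_Sx$ to $x$ extends this to

$$\Psi(x)-\min\Psi\ge\frac{LR^2}{2K}\min\{s,s_*\}^{r-1}s\qquad(s>0).$$

Let $\eta L>2Ks_*^{1-r}$ and $w=\operatorname{prox}_{\eta\Psi}(u)=\operatorname{prox}_{\eta G}(u-\eta g)$. If $s=d(w)/R$ is positive, Lemma 1.3 yields

$$\min\{s,s_*\}^{r-1}\le\frac{2K}{\eta L}<s_*^{r-1}.$$

Hence $s<s_*$ and $s\le s^{r-1}\le2K/(\eta L)$. In every case, Lemma 1.3 gives $\|w-P_Su\|\le R\sqrt{2K/(\eta L)}$.

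For all large $n$, take $\lambda_n=\tau_n^{-2/3}$. Since $\|\nabla F(x_n)-g\|\le LR\tau_n$ and the proximal map is nonexpansive,

$$\|e_{n+1}-P_Su\|\le R\big(1+\sqrt{2K}\big)\tau_n^{1/3}.$$

For the finitely many remaining indices, take $\lambda_n=1$. The same comparison then bounds the error by $2R$, which is absorbed into $C$. □

The last result of this section shows that selection, and not strong convergence, causes the slowdown.

**Proposition 2.8.** *There is a deterministic algorithm that converges strongly to a fixed point of every nonexpansive map with $S\ne\emptyset$, and converges R-linearly on every map in $\bigcup_K\mathcal C_1(2,K)$.*

*Proof.* Proceed in rounds $j=2,3,\dots$. In round $j$, start from the Halpern iterate $w_0=h_j$ and output the points $w_{k+1}=\frac12(w_k+Tw_k)$. End the round as soon as

$$\|w_k-Tw_k\|>j(1-1/j)^k.$$

If some round never ends, its increments decay geometrically, so its iterates converge R-linearly to a fixed point. If every round ends, each output of round $j$ is within $\|h_j-P_Su\|$ of $P_Su$. The outputs then converge strongly by Lemma 1.2.

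Now assume (1.2) with $r=2$. Then $d(h_j)\le R$ and

$$d(w_{k+1})^2\le d(w_k)^2-\tfrac14\|w_k-Tw_k\|^2\le\Big(1-\frac1{4K^2}\Big)d(w_k)^2.$$

Since $\|w_k-Tw_k\|\le2d(w_k)$, a round with sufficiently large $j$ cannot end. □

By (1.4), the map $T_\Phi$ of a problem with quadratic growth belongs to some class $\mathcal C_1(2,K')$. Thus Proposition 2.8 also applies to (1.1).

## 3. Examples

### 3.1. Example in infinite dimensional space

The problems in Theorem 2.6 depend on $N$. A direct sum removes this dependence. It therefore excludes linear convergence of a selecting method even when the constants may depend on the problem.

**Theorem 3.1.** *Let $q\in\{1,2\}$. For every algorithm, there are two problems in $\mathcal C_q(2,300)$ with the same solution set $S$ such that, almost surely, for all sufficiently large $n$,*

$$\inf_{p\in S}\ \max_{\sigma\in\{+,-\}}\|e_n^\sigma-p\|\ge\frac{cR}{n^{q/2}\log n},$$

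*where $c>0$ is an absolute constant.*

*Proof.* Normalize as before. For each $j\ge1$, take an independent copy of the random pair in Theorem 2.6, with $N=2^j$ and $\tau=2^{-j}$, in its own space $\mathbb R^{M_j}$. Identify $\mathbb H$ with the Hilbert sum of these spaces. Put $R_j=1/(2j)$ and define

$$F^\sigma(x)=\sum_jR_j^2F^{\sigma,j}(x_j/R_j)\qquad\text{or}\qquad T^\sigma x=\big(R_jT^{\sigma,j}(x_j/R_j)\big)_j.$$

These are well defined because each block has a solution of norm at most $2$. The Lipschitz constants are preserved. So are the error bounds, which are global by Lemma 2.4. The common solution set is $S=\prod_jR_jS_j$, and $d(0)^2\le\sum_jj^{-2}<4$.

After conditioning on all blocks except the $j$th, the algorithm becomes an algorithm for that block. By the Borel–Cantelli lemma, almost surely (2.13) holds, scaled by $R_j$, in all but finitely many blocks. For $2^{j-1}<n\le2^j$, block $j$ gives the asserted bound. Fubini's theorem provides fixed rotations for which this holds for almost every seed. □

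The test problem of [12] lies on the other side of the threshold. It is $\Phi(a)=2\langle t,a\rangle+2\|a\|$ on $L_2[0,1]$, and it satisfies $\Phi(a)\ge(2-2/\sqrt3)\|a\|$. Thus $r=1$. Its smooth part has the constant gradient $2t$. A single step from $u$ of size $\eta\ge\|u\|/(2-2/\sqrt3)$ reaches the solution, so the slowdown in that experiment is avoidable.

### 3.2. Data classification

For algorithms whose queries and outputs lie in the span of previous gradients, the obstruction appears in an elementary training problem. Let $m=4N-1$. Consider a classifier with fixed hidden features and output weights $x=(x_0,\dots,x_m)$, in which sample $i$ has margin $x_{i-1}+x_i$. Train it with one of two weighted squared hinge losses:

$$F^\pm(x)=\frac12\sum_{i=1}^mw_i^\pm(1-x_{i-1}-x_i)_+^2,\qquad w_i^\pm=1\pm\frac{(-1)^ii}{2m}.$$

Both losses have the solution set $S=\{x:x_{i-1}+x_i\ge1\text{ for all }i\}$, and both gradients are $6$-Lipschitz. Adding the $i$th violation to $x_i$, for each $i$, produces a point of $S$. Hence $F^\pm\ge d^2/4$, so quadratic growth holds with $K=24$ for every $m$. The constant vector $\frac12$ shows that $d(0)\le R:=\sqrt N$.

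**Proposition 3.2.** *If such an algorithm starts at $0$ and uses at most $N$ gradients, then*

$$\max_{\sigma\in\{+,-\}}\|e_N^\sigma-p\|\ge\frac R{23N}\qquad\text{for every }p\in S.$$

*Proof.* Put $v_j^\pm=2\mp(-1)^j/(2m)$. Then $v_{j-1}^\pm+v_j^\pm=4$, and $w_j^\pm+w_{j+1}^\pm=v_j^\pm$ at interior indices.

Suppose that $x$ is a multiple of $v^\pm$ on the indices $k,\dots,m-k$. All margins within this range are then equal. Therefore $\nabla F^\pm(x)$ is a multiple of $v^\pm$ on $k+1,\dots,m-k-1$. By induction, $e_N^\pm=c_\pm v^\pm$ on the $2N$ indices $N,\dots,3N-1$.

On these indices, the mean of $p$ is at least $\frac12$. Suppose that both outputs are within $\epsilon\sqrt{2N}$ of $p$. Comparing means gives $2c_\pm\ge\frac12-\epsilon$. Comparing alternating means gives $(c_++c_-)/(2m)\le2\epsilon$. Hence $\epsilon\ge1/(8m+2)\ge1/(32N)$, which proves the bound. □

This applies to the strong version in [12], with $G=0$, zero anchor and zero initial point, for every choice of its scalar parameters.

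## 4. Conclusion

For growth of order $r\ge2$ and $K\ge300$, we have determined up to absolute constants the black-box cost of approximating a solution that depends only on the solution set. Halpern's iteration is optimal for nonexpansive maps, and an anchored accelerated forward–backward scheme is optimal for convex minimization. At $r=2$, the optimal rates are $N^{-1/2}$ and $N^{-1}$, although an unspecified solution can be approached linearly. Adaptivity, inertia, randomization and a change of selection rule cannot close this gap. It closes when the growth has order below two, or when the limit may depend on more than $S$. The lower bounds use unbounded dimension, and they do not exclude faster selection in a fixed dimension or with access to additional structure.
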